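# Ridge-regularized logistic regression with missing data: A short proof of universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verchand and Montanari (2024) determined the limiting error of ridge-regularized logistic regression in the proportional regime when the labels are generated from one data matrix and the fit uses another, such as an imputed copy. The limit is the same for all matrices with independent sub-Gaussian entries and prescribed second moments. We give a short, self-contained proof of this theorem, including its uniformity in the regularization strength. The proof passes to the limit in three exact identities satisfied by the estimator, using leave-one-out estimates and the central limit theorem. It needs no Gaussian comparison inequality, Lindeberg replacement, or smoothing. A change of measure shows that the estimator has no large coordinate. This step also relaxes the hypothesis on the ground truth from $\|\theta_0\|_\infty\lesssim n^{1/6-\tau}$ to $\|\theta_0\|_\infty=o(\sqrt n)$.

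## 1 Introduction

A common way to handle missing covariates is to fill them in and then fit a model as though the data were complete. The matrix used for fitting then differs from the one that produced the labels. Verchand and Montanari (2024) computed the effect of this mismatch on ridge-regularized logistic regression when the sample size and the dimension are comparable. The answer depends on the imputation rule through only two second moments, so different rules can be compared exactly.

Their proof has two parts. The Gaussian case is solved with the convex Gaussian min-max theorem (CGMT), together with a detailed study of a scalar min-max problem and its empirical version. The general case is then reduced to the Gaussian one by replacing the entries one at a time. For this, the objective is perturbed, its domain is discretized, and both the minimum and the labels are smoothed. We show that the theorem can be proved directly, by a single argument for all the distributions it covers.

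### 1.1 Problem set-up

Let $X,Z\in\mathbb R^{n\times p}$ be random matrices with rows $x_i$ and $z_i$, let $\theta_0\in\mathbb R^p$ be deterministic, and put $\rho(t)=\log(1+e^t)$. Given $(X,Z)$, the labels $y_1,\dots,y_n\in\{\pm1\}$ are independent, with

$$\mathbb P(y_i=y\mid X,Z)=\rho'\big(y\langle x_i,\theta_0\rangle\big).\tag{1}$$

Write $\ell_y(u)=\rho(-yu)$, $\delta=n/p$, and $\mu=\lambda\delta$, where $\lambda>0$ is the regularization strength. The estimator $\hat\theta=\hat\theta(Z,\lambda)$ minimizes $\frac1n\sum_i\ell_{y_i}(\langle z_i,\theta\rangle)+\frac{\lambda}{2p}\|\theta\|_2^2$. Equivalently, it minimizes

$$F(\theta)=\sum_{i=1}^n\ell_{y_i}(\langle z_i,\theta\rangle)+\frac\mu2\|\theta\|_2^2.\tag{2}$$

With $R=\|\theta_0\|_2/\sqrt p$, the components of a vector along and orthogonal to $\theta_0$ are measured by

$$\xi(\theta)=\frac{\langle\theta,\theta_0\rangle}{R^2p},\qquad \sigma(\theta)=\frac{\|\theta-\xi(\theta)\theta_0\|_2}{\sqrt p}.\tag{3}$$

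### 1.2 A motivating calculation

Set $s_i=\langle z_i,\theta_0\rangle$ and $u_i=\langle z_i,\hat\theta\rangle$. The first-order condition is $\mu\hat\theta=-\sum_i\ell'_{y_i}(u_i)z_i$. Its inner products with $\theta_0/n$ and $\hat\theta/n$ are

$$\lambda R^2\xi(\hat\theta)=-\frac1n\sum_i\ell'_{y_i}(u_i)\,s_i,\qquad \lambda\big(\sigma(\hat\theta)^2+R^2\xi(\hat\theta)^2\big)=-\frac1n\sum_i\ell'_{y_i}(u_i)\,u_i.\tag{4}$$

For the Hessian $H=\nabla^2F(\hat\theta)=\mu I+\sum_i\rho''(u_i)z_iz_i^\top$, the equality $\operatorname{tr}(H^{-1}H)=p$ reads

$$\frac1\delta=\frac{\lambda}{p}\operatorname{tr}H^{-1}+\frac1n\sum_i\rho''(u_i)\,z_i^\top H^{-1}z_i.\tag{5}$$

These three identities hold for every data set. We will show that their limits are the three equations which characterize the asymptotic error.

### 1.3 Contributions and paper outline

The limit theorem is due to Verchand and Montanari. Our contribution is its proof, which is short for three reasons.

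**Delocalization by a change of measure.** The central limit theorem requires that no coordinate of $\hat\theta$ be of order $\sqrt p$. If $\theta_{0j}=0$, Hoeffding's inequality excludes this for coordinate $j$, up to probability $e^{-cn}$. Restoring $\theta_{0j}$ multiplies that probability by only $e^{o(n)}$.

**No concentration of the order parameters.** We leave $\sigma(\hat\theta)$, $\xi(\hat\theta)$ and $\operatorname{tr}H^{-1}/p$ random, and identify their limit points. The only second-order input is one resolvent estimate.

**No separate theory of the scalar problem.** A tangent-line inequality shows that any solution of the three equations is the unique min-max point of the asymptotic loss. The estimator itself supplies a solution.

Section 2 states the results, and Section 3 derives them from four lemmas. Section 4 comments on the scope of the argument. The lemmas are proved in full in Appendices A and B. Beyond elementary facts, we use only Lyapunov's central limit theorem and three textbook sub-Gaussian inequalities.

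### 1.4 Related work

**Exact asymptotics with Gaussian data:** For $Z=X$ Gaussian, the limit was found by Sur and Candès (2019) without regularization and by Salehi et al. (2019) with regularization. The latter work uses the CGMT of Thrampoulidis et al. (2015).

**Universality:** The reduction to Gaussian data in Verchand and Montanari (2024) follows Montanari and Nguyen (2017). Related comparison theorems appear in Montanari and Saeed (2022), Han and Shen (2023), and Mallory et al. (2025). Han (2024) obtains universality for regularized logistic regression through the dynamics of first-order methods and a smoothing argument.

**Leave-one-out methods:** Our closest predecessor is the analysis of robust linear regression by El Karoui (2013, 2018), which made rigorous the heuristics of El Karoui et al. (2013). The proximal relation and the trace equation in Lemma 4 come from that work. So do the mean-value Hessian and the idea of obtaining universality from the central limit theorem. In that setting the noise is independent of the design. The proof there also includes variance bounds and a leave-one-predictor-out expansion, which we do not need.

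Mai and Liao (2019, 2024) combine row deletion with the ridge first-order condition, as we do, in mixture models. Yaakoubi et al. (2026) and Zhang et al. (2026) study more general non-Gaussian problems. The former assume Gaussianity of projections of the estimator for their test-score formula. The latter prove a Gaussian approximation under a Poincaré inequality, which fails for Rademacher entries.

The covariance bound in Lemma 3 is the classical argument that leave-one-out cross-validation is consistent for stable rules (Rogers and Wagner, 1978; Bousquet and Elisseeff, 2002). Pintelas (2026) uses a law of large numbers of this type in the proportional regime. Bounding a coordinate by a leave-one-column-out gradient is also known (Verchand and Montanari, 2024; Park and Lee, 2026). We have not seen it combined with a change of measure as in Lemma 2.

### 1.5 Notation

The positive constants $c,C,M$ depend only on the constants $K_1,K_2,K_3$ of Section 2, and $c,C$ may differ between occurrences. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. We often use that $0<|\ell_y'|<1$, that $\ell_y''=\rho''\in(0,1)$, and that $\rho''$ and $\log\rho'$ are $1$-Lipschitz.

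For $\gamma>0$, let $\operatorname{prox}_y(v;\gamma)$ be the minimizer of $u\mapsto\ell_y(u)+\frac\gamma2(u-v)^2$. It is the solution of $u+\ell_y'(u)/\gamma=v$. The left side has slope at least one in $u$, and $|\ell'_y|<1$, so

$$|\operatorname{prox}_y(v;\gamma)-\operatorname{prox}_y(v';\gamma')|\le|v-v'|+|1/\gamma-1/\gamma'|.\tag{6}$$

## 2 Main results

Section 2.1 describes the limit, and Section 2.2 states the convergence theorem. Both definitions below are those of Verchand and Montanari (2024).

### 2.1 The asymptotic loss

**Assumption 1 (Parameter regularity).** For fixed $0<K_1<K_2$, the vector $\pi=(\lambda,\delta,R,\alpha_c,\alpha_2)$ belongs to the compact set
$$\mathcal P=\{\pi\in[K_1,K_2]^5:\alpha_c\le\sqrt{\alpha_2}\}.$$
It may vary with $n$.

**Definition 1 (Asymptotic loss).** Let $(S_0,S)$ be a centered Gaussian pair with
$$\mathbb ES_0^2=R^2,\qquad \mathbb ES_0S=\alpha_cR^2,\qquad \mathbb ES^2=\alpha_2R^2,$$
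and let $N\sim\mathsf N(0,\alpha_2)$ be independent of it. Let $Y\in\{\pm1\}$ satisfy $\mathbb P(Y=y\mid S_0,S,N)=\rho'(yS_0)$. For $\sigma,\gamma\ge0$ and $\xi\in\mathbb R$, put $V=\xi S+\sigma N$ and

$$L(\sigma,\xi,\gamma)=\frac\lambda2(\sigma^2+R^2\xi^2)-\frac{\alpha_2\gamma\sigma^2}{2\delta}+\mathbb E\inf_{u\in\mathbb R}\Big\{\ell_Y(u)+\frac\gamma2(u-V)^2\Big\}.\tag{7}$$

Finally, let $\Psi(\sigma,\xi)=\sup_{\gamma\ge0}L(\sigma,\xi,\gamma)$.

In the original notation, $S=R\sqrt{\alpha_2}Z_1$ and $N=\sqrt{\alpha_2}Z_2$. For $\gamma>0$, define

$$U=\operatorname{prox}_Y(V;\gamma),\qquad W=-\ell_Y'(U)=\gamma(U-V).$$

The stationarity equations of $L$, in the unknowns $\sigma\ge0$, $\xi\in\mathbb R$ and $\gamma>0$, are

$$\mathbb E[WS]=\lambda R^2\xi,\qquad \mathbb E[WN]=\Big(\lambda-\frac{\alpha_2\gamma}{\delta}\Big)\sigma,\qquad \mathbb E[W^2]=\frac{\alpha_2\gamma^2\sigma^2}{\delta}.\tag{8}$$

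The following lemma is proved in Appendix A.

**Lemma 1.** *If $(\sigma,\xi,\gamma)$ solves (8), then $(\sigma,\xi)$ is the unique minimizer of $\Psi$, and $\gamma$ is the unique maximizer of $L(\sigma,\xi,\cdot)$. In particular, (8) has at most one solution.*

We denote the solution, whose existence is part of Theorem 1, by $(\sigma_\star,\xi_\star,\gamma_\star)$. By Lemma 1, it is the min-max point that Verchand and Montanari construct in their Appendix A and use in their proofs.

*Remark.* The symmetry $(Y,S,N)\mapsto-(Y,S,N)$ turns (8) into the system displayed in their Lemma 1(c), with $1-Y$ in place of the printed $1+Y$. The printed factor appears to be a sign misprint, since it would negate $\xi_\star$.

### 2.2 Universality of the error

**Definition 2 (Universality class).** The pair $(X,Z)$ is in the $(\alpha_c,\alpha_2)$-universality class if the $np$ pairs $(X_{ij},Z_{ij})$ are independent and centered, and

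$$\mathbb EX_{ij}^2=\frac1p,\qquad \mathbb EX_{ij}Z_{ij}=\frac{\alpha_c}p,\qquad \mathbb EZ_{ij}^2=\frac{\alpha_2}p,\qquad \|X_{ij}\|_{\psi_2}\vee\|Z_{ij}\|_{\psi_2}\le\frac{K_3}{\sqrt p},$$

for a constant $K_3$ that does not depend on $n$.

The pairs need not be identically distributed. If entries are observed independently with probability $\alpha$, imputing zeros gives $(\alpha_c,\alpha_2)=(\alpha,\alpha)$, and imputing fresh draws gives $(\alpha,1)$.

**Assumption 2 (Spread).** $\|\theta_0\|_\infty/\sqrt p\to0$.

**Theorem 1.** *For each $\pi\in\mathcal P$, the system (8) has exactly one solution, and this solution is continuous in $\pi$. Suppose that Assumptions 1 and 2 hold, that $(X,Z)$ is in the $(\alpha_c,\alpha_2)$-universality class, and that the labels follow (1). Then, as $n\to\infty$,*

$$\sup_{\lambda\in[K_1,K_2]}\Big\{\big|\sigma(\hat\theta(Z,\lambda))-\sigma_\star\big|\vee\big|\xi(\hat\theta(Z,\lambda))-\xi_\star\big|\Big\}\xrightarrow{P}0.$$

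This contains Theorem 1 of Verchand and Montanari (2024), whose hypothesis $\|\theta_0\|_\infty\le K_4n^{1/6-\tau}$ implies Assumption 2. They also observe that universality can fail for $\theta_0=R\sqrt p\,e_1$, where $\|\theta_0\|_\infty$ is of order $\sqrt p$. By continuity, $(\sigma_\star,\xi_\star)$ may be evaluated either at $n/p$ or at its limit.

The theorem follows from a statement about convergent sequences of parameters. That statement also identifies the empirical counterpart of $\gamma_\star$, which is

$$\hat\gamma=\frac{p}{\alpha_2\operatorname{tr}H^{-1}}.$$

**Proposition 1.** *In the setting of Theorem 1, take any sequence of instances with $n\to\infty$ whose parameters $\pi_n$ converge to $\pi$. Then (8), with parameters $\pi$, has a solution in the box $\mathcal B=[0,C]\times[-C,C]\times[1/C,C]$, and*

$$\big(\sigma(\hat\theta),\xi(\hat\theta),\hat\gamma\big)\xrightarrow{P}(\sigma_\star,\xi_\star,\gamma_\star).$$

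## 3 Proofs

Both proofs use two deterministic bounds. Since $F$ is $\mu$-strongly convex and $F(\hat\theta)\le F(0)=n\log2$,

$$\|\theta-\hat\theta\|_2\le\frac{\|\nabla F(\theta)\|_2}{\mu}\quad\text{for all }\theta,\qquad\text{and}\qquad\|\hat\theta\|_2\le C\sqrt p.\tag{9}$$

### 3.1 Proof of Theorem 1

**Step 1: The limit exists and is continuous.** Every $\pi\in\mathcal P$ is the limit of the parameters of a sequence of Gaussian instances with $\theta_0=(R,\dots,R)$. For these instances, $K_3$ depends only on $K_2$. By Proposition 1 and Lemma 1, the system (8) has exactly one solution, and it lies in a fixed compact box.

Write each expectation in (8) as a Gaussian expectation of a sum over $y$ with weights $\rho'(yS_0)$. By (6) and dominated convergence, these expectations are continuous in $(\pi,\sigma,\xi,\gamma)$. The solution map therefore has a closed graph and takes values in a compact set. Hence it is continuous on $\mathcal P$, and so uniformly continuous.

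**Step 2: Uniformity in $\lambda$.** Let $e_n(\lambda)$ be the quantity inside the supremum, and fix $\lambda$. Every subsequence has a further subsequence along which $\pi_n$ converges. Proposition 1 and Step 1 therefore give $e_n(\lambda)\xrightarrow{P}0$.

The gradient of the objective with strength $\lambda$, evaluated at $\hat\theta(Z,\lambda')$, is $\delta(\lambda-\lambda')\hat\theta(Z,\lambda')$. By (9),

$$\|\hat\theta(Z,\lambda)-\hat\theta(Z,\lambda')\|_2\le C\sqrt p\,|\lambda-\lambda'|.$$

The maps (3) are $C/\sqrt p$-Lipschitz. Together with Step 1, this gives the functions $e_n$ a common deterministic modulus of continuity. Convergence on each finite grid of $[K_1,K_2]$ then implies $\sup_\lambda e_n(\lambda)\xrightarrow{P}0$. ∎

### 3.2 Proof of Proposition 1

#### 3.2.1 Preliminaries

An $n\times p$ matrix with independent centered entries of sub-Gaussian norm at most $K$ has operator norm at most $CK(\sqrt n+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). So, for a suitable $M$, the event

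$$\mathcal A=\{\|X\|_{\rm op}\vee\|Z\|_{\rm op}\le M\}$$

has probability at least $1-4e^{-n}$. On $\mathcal A$, every row and column of $X$ and $Z$ has norm at most $M$, and $\mu I\preceq H\preceq(\mu+M^2)I$. With (9), this places $(\sigma(\hat\theta),\xi(\hat\theta),\hat\gamma)$ in $\mathcal B$.

Call $(x_i,z_i,y_i)$ the $i$th sample. Let $\hat\theta^{(i)}$ minimize (2) with the $i$th summand deleted and $\mu$ unchanged, and let

$$v_i=\langle z_i,\hat\theta^{(i)}\rangle.$$

The next three lemmas hold in the setting of Proposition 1 and are proved in Appendix B.

**Lemma 2 (Delocalization).** $\|\hat\theta\|_\infty/\sqrt p\xrightarrow{P}0$.

**Lemma 3 (Law of large numbers).** *Let $f:\{\pm1\}\times\mathbb R^2\to\mathbb R$ be bounded and Lipschitz. Define the deterministic functions $m_i(\theta)=\mathbb Ef(y_i,s_i,\langle z_i,\theta\rangle)$. Then*

$$\frac1n\sum_{i=1}^n\big[f(y_i,s_i,v_i)-m_i(\hat\theta)\big]\xrightarrow{P}0.$$

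**Lemma 4 (Effect of one sample).** *We have*

$$\text{(a)}\ \ \max_i\big|u_i-\operatorname{prox}_{y_i}(v_i;\hat\gamma)\big|\xrightarrow{P}0,\qquad\text{(b)}\ \ \max_i\Big|z_i^\top H^{-1}z_i-\frac1{\hat\gamma+\rho''(u_i)}\Big|\xrightarrow{P}0.$$

#### 3.2.2 Passing to the limit

Below, formulas at finite $n$ use the parameters $\pi_n$, and limiting formulas use $\pi$.

**Step 1: Reduction to a deterministic sequence.** Realize all instances on one probability space. Fix a countable family of bounded Lipschitz functions that determines weak convergence on $\{\pm1\}\times\mathbb R^2$. Any subsequence has a further subsequence along which, almost surely, $\mathcal A$ holds eventually and the limits in Lemmas 2–4 hold, for every $f$ in the family. Fix such an outcome.

It suffices to show that every limit point $(\sigma,\xi,\gamma)\in\mathcal B$ of $(\sigma(\hat\theta),\xi(\hat\theta),\hat\gamma)$ solves (8). Indeed, a solution then exists by compactness, and it is unique by Lemma 1. The triple therefore converges to it almost surely along the extracted subsequence, which proves convergence in probability. From now on, we work along a subsequence converging to $(\sigma,\xi,\gamma)$.

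**Step 2: The empirical law of the scores.** With the outcome fixed, $\hat\theta$ is a deterministic sequence. Choose any indices $i=i(n)$, and let $(x',z')$ be a fresh copy of $(x_i,z_i)$. By (1),

$$m_i(\hat\theta)=\mathbb E\sum_{y=\pm1}\rho'\big(y\langle x',\theta_0\rangle\big)\,f\big(y,\langle z',\theta_0\rangle,\langle z',\hat\theta\rangle\big).$$

This is the expectation of a bounded continuous function of

$$\sum_{j=1}^p\big(x'_j\theta_{0j},\ z'_j\theta_{0j},\ z'_j\hat\theta_j\big).$$

The summands are independent and centered. By Definition 2, the covariance of the sum converges to

$$\begin{pmatrix}R^2&\alpha_cR^2&\alpha_cR^2\xi\\ \alpha_cR^2&\alpha_2R^2&\alpha_2R^2\xi\\ \alpha_cR^2\xi&\alpha_2R^2\xi&\alpha_2(\sigma^2+R^2\xi^2)\end{pmatrix},$$

which is the covariance of $(S_0,S,V)$. The third absolute moments of the summands add up to at most

$$Cp^{-3/2}\sum_j\big(|\theta_{0j}|^3+|\hat\theta_j|^3\big)\le C\,\frac{\|\theta_0\|_\infty+\|\hat\theta\|_\infty}{\sqrt p}\to0,$$

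by (9), Assumption 2 and Lemma 2. Lyapunov's central limit theorem, which allows a singular limiting covariance, gives $m_i(\hat\theta)\to\mathbb Ef(Y,S,V)$. The indices were arbitrary, so this convergence is uniform in $i$.

By Lemma 3, the empirical law of $(y_i,s_i,v_i)_{i\le n}$ converges weakly to the law of $(Y,S,V)$. By Lemma 4(a) and (6), the empirical law of $(y_i,s_i,u_i)_{i\le n}$ converges weakly to the law of $(Y,S,U)$. On $\mathcal A$ we also have $\frac1n\sum_i(s_i^2+u_i^2)\le C$. Hence averages of continuous functions of at most linear growth converge as well.

**Step 3: The three equations.** Let $n\to\infty$ in (4) and (5), using Step 2 and Lemma 4(b). This gives

$$\lambda R^2\xi=\mathbb E[WS],\qquad\lambda(\sigma^2+R^2\xi^2)=\mathbb E[WU],\qquad\frac1\delta=\frac\lambda{\alpha_2\gamma}+\mathbb E\frac{\rho''(U)}{\gamma+\rho''(U)}.\tag{10}$$

The first identity is the first equation of (8).

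Differentiating $U+\ell'_Y(U)/\gamma=V$ gives $\partial W/\partial V=-\gamma\rho''(U)/(\gamma+\rho''(U))$. Since $N$ is independent of $(Y,S)$, Gaussian integration by parts and the third identity in (10) yield

$$\mathbb E[WN]=-\alpha_2\sigma\gamma\,\mathbb E\frac{\rho''(U)}{\gamma+\rho''(U)}=\Big(\lambda-\frac{\alpha_2\gamma}\delta\Big)\sigma.$$

This is the second equation of (8).

Finally, substitute $U=\xi S+\sigma N+W/\gamma$ into the second identity in (10). By the two equations just proved,

$$\lambda(\sigma^2+R^2\xi^2)=\lambda R^2\xi^2+\Big(\lambda-\frac{\alpha_2\gamma}\delta\Big)\sigma^2+\frac{\mathbb E[W^2]}\gamma,$$

which rearranges to the third equation of (8). ∎

## 4 Discussion

The Gaussian law enters the limit at one place, the central limit theorem for three projections of a single row. This explains why only $\alpha_c$ and $\alpha_2$ matter, and why $\|\theta_0\|_\infty=o(\sqrt p)$ is the natural hypothesis.

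Our argument is asymptotic, as is the theorem it proves. Verchand and Montanari also obtain finite-sample bounds along the way, notably exponential tail bounds for Gaussian data, and we do not recover these. The argument relies on $\lambda$ being bounded away from zero. It also relies on the penalty being quadratic, since this is what reduces the left sides of (4) to functions of $\sigma$ and $\xi$.

## A The asymptotic loss: Proof of Lemma 1

Let $V,U,W$ correspond to the solution $(\sigma,\xi,\gamma)$.

**The maximizer in $\gamma$.** The third equation of (8) says that $\mathbb E(U-V)^2=\alpha_2\sigma^2/\delta$. Taking $u=U$ in (7) therefore gives, for every $\gamma'\ge0$,

$$L(\sigma,\xi,\gamma')\le\frac\lambda2(\sigma^2+R^2\xi^2)+\mathbb E\ell_Y(U).$$

Equality holds exactly when $U$ attains the infimum almost surely, that is, when $W=\gamma'(U-V)$. Since $W=\gamma(U-V)\ne0$, this happens only for $\gamma'=\gamma$. So $\gamma$ is the unique maximizer, and the right side equals $\Psi(\sigma,\xi)$.

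**The minimizer in $(\sigma,\xi)$.** Take $\sigma'\ge0$, $\xi'\in\mathbb R$ and $\gamma'>0$, and let $V'=\xi'S+\sigma'N$. Convexity gives $\ell_Y(u)\ge\ell_Y(U)-W(u-U)$. Minimizing the resulting quadratic in $u$,

$$\inf_u\Big\{\ell_Y(u)+\frac{\gamma'}2(u-V')^2\Big\}\ge\ell_Y(U)+W(U-V')-\frac{W^2}{2\gamma'}.$$

Put $b=\alpha_2\gamma\sigma/\delta$, so that $\mathbb E[W^2]=\gamma\sigma b$. Then

$$\inf_{\gamma'>0}\Big\{\frac{\alpha_2\gamma'\sigma'^2}{2\delta}+\frac{\mathbb E[W^2]}{2\gamma'}\Big\}=b\sigma'.$$

Also, $U-V'=W/\gamma+(\sigma-\sigma')N+(\xi-\xi')S$, so (8) gives

$$\mathbb E[W(U-V')]=b\sigma'+\lambda\sigma(\sigma-\sigma')+\lambda R^2\xi(\xi-\xi').$$

Insert these three displays into (7) and take the supremum over $\gamma'$. The terms $b\sigma'$ cancel, leaving

$$\Psi(\sigma',\xi')\ge\Psi(\sigma,\xi)+\frac\lambda2\big[(\sigma'-\sigma)^2+R^2(\xi'-\xi)^2\big].\qquad∎$$

## B Leave-one-out estimates

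We use two standard inequalities (Vershynin, 2018, Theorems 2.6.3 and 6.2.1). Let $g$ be a vector with independent centered coordinates of sub-Gaussian norm at most $K$. For a fixed vector $a$, a fixed matrix $A$, and $t>0$,

$$\mathbb P\big(|\langle a,g\rangle|\ge t\big)\le2\exp\Big(-\frac{ct^2}{K^2\|a\|_2^2}\Big)\qquad\text{(Hoeffding)},$$

$$\mathbb P\big(|g^\top Ag-\mathbb Eg^\top Ag|\ge t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{K^4\|A\|_F^2},\frac t{K^2\|A\|_{\rm op}}\Big\}\Big)\qquad\text{(Hanson–Wright)}.$$

For $k\ne i$, let $\hat\theta^{(ik)}$ minimize (2) with summands $i$ and $k$ deleted. We have $\nabla F(\hat\theta^{(i)})=\ell'_{y_i}(v_i)z_i$. The first bound in (9), and its analogue for the objective without summand $i$, therefore give

$$\|\hat\theta-\hat\theta^{(i)}\|_2\le\frac{\|z_i\|_2}\mu,\qquad\|\hat\theta^{(i)}-\hat\theta^{(ik)}\|_2\le\frac{\|z_k\|_2}\mu.\tag{11}$$

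### B.1 Proof of Lemma 2

Fix $\epsilon>0$ and a coordinate $j$. Let $\tilde\theta$ minimize $F$ subject to $\theta_j=0$. Only the $j$th coordinate of $\nabla F(\tilde\theta)$ can be nonzero, so (9) gives

$$\mu|\hat\theta_j|\le\Big|\sum_{i=1}^nZ_{ij}\,\ell'_{y_i}(\langle z_i,\tilde\theta\rangle)\Big|.$$

The coefficients $\ell'_{y_i}(\langle z_i,\tilde\theta\rangle)$ lie in $[-1,1]$. They depend only on the labels and on the columns of $Z$ other than column $j$.

Let $\mathbb P_j$ be the law of the data when $\theta_{0j}$ is replaced by $0$ in (1). Under $\mathbb P_j$, column $j$ of $Z$ is independent of these coefficients. Hoeffding's inequality then gives

$$\mathbb P_j\big(|\hat\theta_j|\ge\epsilon\sqrt p\big)\le2e^{-c\epsilon^2p}.$$

Since $\log\rho'$ is $1$-Lipschitz, on $\mathcal A$ we have

$$\frac{d\mathbb P}{d\mathbb P_j}=\prod_{i=1}^n\frac{\rho'(y_i\langle x_i,\theta_0\rangle)}{\rho'(y_i\langle x_i,\theta_0\rangle-y_iX_{ij}\theta_{0j})}\le\exp\Big(|\theta_{0j}|\sum_{i=1}^n|X_{ij}|\Big)\le e^{M\sqrt n\,\|\theta_0\|_\infty}.$$

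A union bound over $j$ yields

$$\mathbb P\big(\|\hat\theta\|_\infty\ge\epsilon\sqrt p\big)\le4e^{-n}+2p\exp\big(M\sqrt n\,\|\theta_0\|_\infty-c\epsilon^2p\big).$$

This tends to zero by Assumption 2. ∎

### B.2 Proof of Lemma 3

After rescaling, we may assume that $f$ is $1$-Lipschitz and $|f|\le1$. For deterministic $\theta$ and $\theta'$,

$$\mathbb E\big|f(y_i,s_i,\langle z_i,\theta\rangle)-f(y_i,s_i,\langle z_i,\theta'\rangle)\big|\le\sqrt{\alpha_2/p}\;\|\theta-\theta'\|_2.\tag{12}$$

In particular, $m_i$ is $\sqrt{\alpha_2/p}$-Lipschitz.

Let $\Delta_i(\theta)=f(y_i,s_i,\langle z_i,\theta\rangle)-m_i(\theta)$, so that $|\Delta_i|\le2$. Take $k\ne i$ and condition on all samples except the $k$th. Then $\Delta_k(\hat\theta^{(k)})$ has mean zero and $\Delta_i(\hat\theta^{(ik)})$ is fixed, so their product has mean zero. Hence

$$\big|\mathbb E\,\Delta_i(\hat\theta^{(i)})\Delta_k(\hat\theta^{(k)})\big|\le2\,\mathbb E\big|\Delta_i(\hat\theta^{(i)})-\Delta_i(\hat\theta^{(ik)})\big|\le\frac C{\sqrt p}\,\mathbb E\|\hat\theta^{(i)}-\hat\theta^{(ik)}\|_2\le\frac C{\sqrt p}.$$

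The second inequality is (12), applied conditionally on all samples except the $i$th. The third uses (11) and $\mathbb E\|z_k\|_2^2=\alpha_2$.

Expanding the square now gives

$$\mathbb E\Big(\frac1n\sum_i\Delta_i(\hat\theta^{(i)})\Big)^2\le\frac4n+\frac C{\sqrt p}.$$

Finally, $\mathbb E|m_i(\hat\theta^{(i)})-m_i(\hat\theta)|\le C/\sqrt p$, by (11) and the Lipschitz bound on $m_i$. ∎

### B.3 Proof of Lemma 4

For $w\in[0,\infty)^n$, let $Q(w)=(\mu I+Z^\top\operatorname{diag}(w)Z)^{-1}$. Then $\|Q(w)\|_{\rm op}\le1/\mu$, and

$$Q(w)-Q(w')=Q(w)\,Z^\top\operatorname{diag}(w'-w)\,Z\,Q(w').\tag{13}$$

We use three kinds of weights.

- The vector $d$ has entries $d_k=\rho''(u_k)$, so that $Q(d)=H^{-1}$.
- The vector $d^{(i)}$ has $d^{(i)}_i=0$ and $d^{(i)}_k=\rho''(\langle z_k,\hat\theta^{(i)}\rangle)$ for $k\ne i$. The matrix $Q_i=Q(d^{(i)})$ does not depend on the $i$th sample.
- The set $\mathcal W_i$ consists of all $w$ with $w_i=0$ and $w_k=\rho''(t_k)$ for $k\ne i$, where $t_k$ lies in the closed interval between $\langle z_k,\hat\theta^{(i)}\rangle$ and $u_k$.

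Both parts of the lemma follow from the estimate

$$\max_i\sup_{w\in\mathcal W_i}\big|z_i^\top Q(w)z_i-1/\hat\gamma\big|\xrightarrow{P}0,\tag{14}$$

which we prove last.

**Proof of part (a).** Subtract the first-order conditions for $\hat\theta$ and $\hat\theta^{(i)}$, and apply the mean value theorem to each $\ell'_{y_k}$ with $k\ne i$. For some $w\in\mathcal W_i$, this gives

$$\hat\theta-\hat\theta^{(i)}=-\ell'_{y_i}(u_i)\,Q(w)z_i.$$

Taking the inner product with $z_i$ and rearranging,

$$u_i+\ell'_{y_i}(u_i)/\hat\gamma=v_i+\ell'_{y_i}(u_i)\big(1/\hat\gamma-z_i^\top Q(w)z_i\big).$$

Thus $u_i=\operatorname{prox}_{y_i}(v_i+r_i;\hat\gamma)$, where $\max_i|r_i|\xrightarrow{P}0$ by (14). The claim follows from (6).

**Proof of part (b).** Let $w\in\mathcal W_i$ be $d$ with its $i$th entry set to zero, and put $q=z_i^\top Q(w)z_i$. Since $H=Q(w)^{-1}+d_iz_iz_i^\top$, the Sherman–Morrison formula gives

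$$z_i^\top H^{-1}z_i=\frac q{1+d_iq}.$$

The right side is $1$-Lipschitz in $q\ge0$ and equals $1/(\hat\gamma+d_i)$ at $q=1/\hat\gamma$. The claim follows from (14).

**Proof of (14).** On $\mathcal A$, the bound (11) gives $\|Z(\hat\theta-\hat\theta^{(i)})\|_2\le M^2/\mu$. Since $\rho''$ is bounded and $1$-Lipschitz, it follows that $\|d-d^{(i)}\|_2\le C$ and $\|w-d^{(i)}\|_2\le C$ for all $w\in\mathcal W_i$. Decompose

$$z_i^\top Q(w)z_i-\frac1{\hat\gamma}=\underbrace{z_i^\top\big(Q(w)-Q_i\big)z_i}_{T_1}+\underbrace{z_i^\top Q_iz_i-\frac{\alpha_2}p\operatorname{tr}Q_i}_{T_2}+\underbrace{\frac{\alpha_2}p\operatorname{tr}\big(Q_i-Q(d)\big)}_{T_3}.$$

By (13), and because $w_i=d_i^{(i)}=0$,

$$T_1=\sum_{k\ne i}\big(z_k^\top Q(w)z_i\big)\big(d^{(i)}_k-w_k\big)\big(z_k^\top Q_iz_i\big).$$

On $\mathcal A$, the Cauchy–Schwarz inequality and (13) therefore give

$$|T_1|\le\|ZQ(w)z_i\|_2\,\|w-d^{(i)}\|_2\,\max_{k\ne i}|z_k^\top Q_iz_i|\le C\max_{k\ne i}|z_k^\top Q_iz_i|,$$

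$$|T_3|\le\frac{\alpha_2}{\sqrt p}\|Q_i-Q(d)\|_F\le\frac{\alpha_2M^2}{\mu^2\sqrt p}\|d-d^{(i)}\|_2\le\frac C{\sqrt p}.$$

Neither these final bounds nor $T_2$ involve $w$.

Now condition on all samples except the $i$th. We have $\|Q_iz_k\|_2\le\|z_k\|_2/\mu$ and $\|Q_i\|_F\le\sqrt p/\mu$. For $\epsilon\in(0,1)$ and $k\ne i$, the Hoeffding and Hanson–Wright inequalities give

$$\mathbb P\big(|z_k^\top Q_iz_i|\ge\epsilon,\ \|z_k\|_2\le M\big)\le2e^{-c\epsilon^2p},\qquad\mathbb P\big(|T_2|\ge\epsilon\big)\le2e^{-c\epsilon^2p}.$$

A union bound over $i$ and $k$, together with $\mathbb P(\mathcal A)\to1$, proves (14). ∎
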